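\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ti}{T^{(i)}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Throughput/Deadline Region of Planar Wireless Networks with
Consistent Routes, up to a Sublogarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which rates and hard end-to-end deadlines a multi-hop wireless
network can guarantee on fixed routes under primary interference. Three
conditions are clearly necessary: the rates lie in the capacity region, no
route has more hops than its deadline, and each node has time to serve each
of its links once within the tightest deadline on that link. We prove that
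these conditions are also nearly sufficient when the network is planar and
the routes are consistent, as unique shortest paths are. If they hold on $n$
nodes, a polynomial-time algorithm finds static slices and a cyclic schedule
that carry a $1-\eps$ fraction of every rate within
$O(\eps^{-2}\log n/\log\log n)$ times every deadline. Degrees, capacities,
rates and deadlines are arbitrary, and no flow is rerouted. For these
conditions the dependence on $n$ is optimal. The result extends to disk
networks of bounded ply and to other networks with small separators. Without
consistency, or without small separators, the gap can be polynomial in $n$.
The proof introduces a quantity called branching cost, which measures how
evenly routes fan out from a node, and bounds its total through separators.
\end{abstract}

\section{Introduction}

A wireless operator that sells a service agreement promises both a rate and
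a deadline. For rates alone, the promises that can be kept are well
understood. They form the capacity region~\cite{te}, and under primary
interference membership can be tested in polynomial time~\cite{hs}. We know
of no comparable description once flows cross several hops and have hard
deadlines. An operator whose scheduler fails therefore cannot tell whether
the agreements are impossible or the scheduler is weak.

Jones and Modiano~\cite{jm} gave a useful sufficient condition. With suitable
network slices, the delay of a flow is at most the sum of the
inter-scheduling times of its links. To see what this sum involves, consider
$d$ base stations in a line, each serving $d$ users, with traffic between all
pairs of users. If each station takes its links in turn, every link waits
about $d$ slots, and the sum is about $d^2$ on a long route. If the links
between stations are instead served every few slots, a route contains only
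two slow links and the sum is $O(d)$. This is optimal up to a constant.
The remedy worked because the network has a backbone. In a mesh, every link
at a busy node may carry long flows, and no backbone is apparent. Can a
packet then be forced to wait at one busy node after another?

Much is known about related questions. Network calculus bounds delay once
the service at each link has been fixed~\cite{cruz,lbt}. Andrews et
al.~\cite{andrews} obtain delays of order hop count plus inverse flow rate in
wired networks, and Jagabathula and Shah~\cite{js} bound mean delay under
interference, at a loss in throughput. These bounds are not relative to the
hard deadlines that the best schedule could meet. For single-hop traffic,
Biktairov et al.~\cite{poly} show that a density condition at each node
determines the feasible inter-scheduling times up to a constant factor.

The telephone model of communication has primary interference, but unlimited
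link capacity and one common deadline. Ravi~\cite{ravi} showed that the
broadcast time of a tree is within $O(\log n/\log\log n)$ of its degree plus
its diameter. Iglesias et al.~\cite{plane} gave a polylogarithmic
approximation for many source/destination pairs in planar graphs, with routes
chosen by the algorithm.

The closest work is that of Jones and Modiano~\cite{jm,jm2,jm3}, which
removed the dependence on frame length found in earlier
designs~\cite{dv}. Their algorithms for general topologies are based on the
sufficient condition above, with no bound on how far it is from necessary.
They determine the multi-flow region exactly for perfectly symmetric trees
with identical flows and interference only between siblings~\cite{jm3}. In
this paper we show that their condition is close to necessary in a broad
class of meshes. We assume that routes are \emph{consistent}, meaning that
two routes never take different paths from one node to another, and that the
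topology has small separators. Our contributions, for primary interference
unless noted, are the following.

\begin{itemize}
\item In Section~\ref{sec:feas}, we state our characterization. Under these
two assumptions, three easily tested conditions describe the feasible region
up to a factor $1-\eps$ in rates and $O(\eps^{-2}\log n/\log\log n)$ in
deadlines. We show that this dependence on $n$ is optimal for the three
conditions, and that neither assumption can be dropped.
\item In Section~\ref{sec:rates}, we prove the main structural result. Under
the same assumptions, one choice of inter-scheduling times makes their sum
small on all routes at once.
\item Finally, in Section~\ref{sec:alg}, we construct the schedules and
slices in polynomial time. We also treat bursty arrivals, and two-hop
interference in planar networks at a constant loss in throughput.
\end{itemize}

\section{Preliminaries}

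\subsection{System Model}

We use the model of~\cite{jm}, with the infinite horizon and divisible
traffic of~\cite{jm2}. The network is a directed graph $G=(V,E)$ on $n$
nodes, without loops or parallel links. Adding isolated nodes if needed, we
take $n\ge16$ and write $L=\log n/\log\log n$, with logarithms to base $2$.
Slots are numbered $1,2,\dots$. Under primary interference, the links active
in a slot must form a matching. An active link $e$ carries up to $c_e$
packets, which can continue over their next link from the following slot.

Each flow $f_i\in\cF$ has a rate $\lambda_i>0$, an integer deadline
$\tau_i$, and a fixed route $\Ti$, which is a simple path with $|\Ti|\ge1$
links. At the start of every slot, $\lambda_i$ packets arrive at its source.
The delay of a packet counts the slots from its arrival through its last
transmission. We ignore links that carry no flow, and let $E(v)$ be the set
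of links entering or leaving $v$. Note that $|E(v)|<2n$.

\subsection{Policy Structure}

We call $\cF$ \emph{feasible} if some policy delivers every packet along its
route within its deadline. Any policy is allowed here. It may be aperiodic,
and it may divide link capacity among flows differently in each slot.

The policies we construct are much simpler. They repeat a fixed cycle of
matchings. Each link gives each of its flows a static \emph{slice} of width
$w_{i,e}$, where $\sum_i w_{i,e}\le c_e$. An activation of $e$ sends the
oldest $w_{i,e}$ waiting packets of $f_i$, or all of them if there are fewer.
Following~\cite{jm}, a schedule is \emph{regular} if each link $e$ is active
exactly once every $k_e$ slots. Slices are \emph{resource-minimizing} if
width times activation frequency equals the rate carried.

Let $N_e(I)$ count the activations of $e$ in an interval $I$ of slots. We
will use the following standard bound from network calculus~\cite{lbt}.

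\begin{lemma}\label{lem:service}
Suppose at most $\sigma+rt$ packets of $f_i$ arrive in any $t$ consecutive
slots, where $r>0$. Suppose also that each $e\in\Ti$ has an integer
$b_e\ge0$ with $w_{i,e}N_e(I)\ge r(|I|-b_e)$ for all $I$. Then the delay of
$f_i$ is at most
$\lceil\sigma/r\rceil+\sum_{e\in\Ti}(b_e+1)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:service}.
\end{proof}

\subsection{Routes and Topologies}

\begin{defn}
The routes are \emph{consistent} if any two routes that visit a node $v$,
and later a node $u$, follow the same path from $v$ to $u$.
\end{defn}

This notion is familiar from distance preservers~\cite{ce}. Shortest paths
under any positive link weights are consistent when they are unique, and a
small perturbation of the weights makes them unique.

\begin{defn}\label{def:sep}
For $\kappa\ge1$, the network is \emph{$\kappa$-separable} if, for all
nonnegative node masses $\omega_u$ and node costs $s_u$, there is a partition
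$V=A\cup S\cup B$ such that no link joins $A$ and $B$, each of $A$ and $B$
has at most $3/4$ of the total mass, and
\begin{equation}
\sum_{u\in S}s_u\le\kappa\Big(\sum_{u\in V}s_u^2\Big)^{1/2}.
\end{equation}
\end{defn}

Every network is $\sqrt n$-separable. For many networks in the plane,
$\kappa$ is a constant however large the degrees are. Say that $G$ is a
\emph{disk network of ply $\nu$} if each node has a closed disk in the plane,
the disks of linked nodes meet, and no point lies in more than $\nu$ disks.
Radii may differ, so a large cell can be linked to any number of small ones.
The next lemma collects known separator arguments~\cite{mttv,djidjev}.

\begin{lemma}\label{lem:sep}
One can take $\kappa^2=8$ for planar networks, $\kappa^2=4\nu$ for disk
networks of ply $\nu$, $\kappa^2=k+1$ for networks of treewidth $k$, and
$\kappa^2=O(k^{3/2})$ for networks drawn with at most $k\ge1$ crossings per
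link.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sep}.
\end{proof}

Since unused links are ignored, only the union of the routes needs to be
separable.

\section{Feasibility}\label{sec:feas}

Define the utilization and the tightest deadline of a link as
\begin{equation}
x_e\triangleq\frac1{c_e}\sum_{i:e\in\Ti}\lambda_i,\qquad
d_e\triangleq\min_{i:e\in\Ti}\tau_i.
\end{equation}
Let $\cC$ be the convex hull of the matchings of $G$. By Edmonds'
theorem~\cite{edmonds}, a nonnegative vector lies in $\cC$ exactly when its
sum over each $E(v)$ is at most $1$ and its sum inside each odd node set $S$
is at most $(|S|-1)/2$. In particular, it lies in $\cC$ if its sum over each
$E(v)$ is at most $1/2$.

\begin{lemma}\label{lem:nec}
If $\cF$ is feasible, then
\begin{align}
x&\in\cC,\label{eq:n1}\\
|\Ti|&\le\tau_i,\quad\forall\,f_i\in\cF,\label{eq:n2}\\
\sum_{e\in E(v)}1/d_e&\le1,\quad\forall\,v\in V.\label{eq:n3}
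\end{align}
\end{lemma}
\begin{proof}
In the first $t$ slots, link $e$ must be active at least
$x_e(t-\max_i\tau_i)$ times. Dividing by $t$ and letting $t\to\infty$
gives~\eqref{eq:n1}. A packet crosses at most one link per slot, which
gives~\eqref{eq:n2}. Packets arrive in every slot, so $e$ must be active in
every interval of $d_e$ slots. Only one link of $E(v)$ is active at a time,
which gives~\eqref{eq:n3}.
\end{proof}

All three conditions can be tested in polynomial time~\cite{hs}. None of
them involves the order of the schedule, and none couples rates to
deadlines. Our main result is that they nevertheless come close to
describing the feasible region. Constants in $O(\cdot)$ are absolute
throughout.

\begin{theorem}\label{th:main}
Let $G$ be $\kappa$-separable, let the routes be consistent, and suppose
that~\eqref{eq:n1}--\eqref{eq:n3} hold. Under primary interference:
\begin{enumerate}
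\item[(a)] For each $\eps\in(0,1)$, there are static slices and a cyclic
schedule of period $O(n/\eps^2)$ that carry the rates $(1-\eps)\lambda_i$
and give every packet of every flow $f_i$ a delay of
\begin{equation}
O\Big(\frac{\kappa^2}{\eps^2}\cdot\frac{\log n}{\log\log n}\Big)\,\tau_i.
\end{equation}
\item[(b)] There is a regular schedule with resource-minimizing slices that
carries the rates $\lambda_i/8$ with delays at most
$\sum_{e\in\Ti}k_e=O(\kappa^2L)\,\tau_i$.
\end{enumerate}
Both can be computed deterministically, without knowing $\kappa$, in time
polynomial in the input size and $1/\eps$.
\end{theorem}

The proof occupies Sections~\ref{sec:rates} and~\ref{sec:alg}. By
Lemma~\ref{lem:nec}, the theorem applies whenever any policy at all can meet
the agreements on these routes. Part (b) is thus an approximate converse to
the sufficient condition of~\cite{jm}. The next result shows that the factor
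$L$ and both assumptions are needed.

\begin{theorem}\label{th:lower}
In each case below there are instances with arbitrarily large $n$ and a
common deadline $\tau$ that satisfy~\eqref{eq:n1}--\eqref{eq:n3}, but where
every policy gives some packet the stated delay. This remains true when the
rates are scaled by any positive factor.
\begin{enumerate}
\item[(a)] A tree, where routes are consistent: $\Omega(L)\,\tau$.
\item[(b)] A planar network with inconsistent minimum-hop routes:
$\Omega(\sqrt n)\,\tau$.
\item[(c)] A general network with consistent routes: $\Omega(n^{1/6})\,\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{Scheduling for Service Guarantees}\label{sec:rates}

We first decide how often each link should be served for the sake of
deadlines alone. Define the set of \emph{base rates}
\begin{equation}
\cQ\triangleq\Big\{q:\ q_e\ge\frac1{4n}\ \ \forall e,\ \
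\sum_{e\in E(v)}q_e\le1\ \ \forall v\Big\}.
\end{equation}
A link with base rate $q_e$ will delay packets by about $1/q_e$ slots.
Condition~\eqref{eq:n3} suggests taking $q_e$ of order $1/d_e$, but a packet
may then spend its entire deadline at every hop. The following theorem shows
that a much better choice exists.

\begin{theorem}\label{th:rates}
Let $G$ be $\kappa$-separable, let the routes be consistent, and suppose
that~\eqref{eq:n3} holds. Then some $q\in\cQ$ satisfies
\begin{equation}\label{eq:rates}
\sum_{e\in\Ti}\frac1{q_e}\le CL\big(\kappa^2|\Ti|+\tau_i\big),
\quad\forall\,f_i\in\cF,
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

On a tree, a bound of this kind comes from heavy paths~\cite{st}. In a mesh
we use a different mechanism. If routes fan out widely at many nodes, then
keeping their branches apart takes many other nodes, so the routes are long.
This is in the spirit of Sz\'ekely's use of planarity to bound
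incidences~\cite{szekely}. We prove the bound on average for every weighting
of the flows, and then apply the minimax theorem.

\subsection{Branching Cost}

Fix flow weights $p_i\ge0$ with $\sum_ip_i=1$. The \emph{load} of a link is
$\ell_e\triangleq\sum_{i:e\in\Ti}p_i$. These weights are unrelated to the
traffic rates. The average hop count and average deadline are
\begin{equation}
H\triangleq\sum_ip_i|\Ti|=\sum_e\ell_e,\qquad
D\triangleq\sum_ip_i\tau_i\ge1.
\end{equation}
We also fix the integers
\begin{equation}
\gamma=\lceil(480\kappa)^2\rceil,\quad
R=\big\lceil\sqrt{\log n}\,\big\rceil,\quad M=4\gamma R.
\end{equation}

Let $\theta_v$ be the $M$-th largest load on a link leaving $v$, or $0$ if
fewer than $M$ links leave $v$. The \emph{branching cost} of $v$ is
\begin{equation}\label{eq:g}
g_v\triangleq\Big(\sum_{e\text{ leaving }v}
\sqrt{\min\{\ell_e,\theta_v\}}\Big)^2.
\end{equation}
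It bounds the weighted delay on the links outside the top $M$ when they
share time in proportion to $\sqrt{\ell_e}$. We have
\begin{equation}\label{eq:grange}
M^2\theta_v\le g_v\le n.
\end{equation}
The first inequality comes from the $M$ largest loads. The second is
Cauchy--Schwarz, since fewer than $n$ links leave $v$ and their loads sum to
at most $1$.

We bound the total branching cost one scale at a time. Fix $m>0$, and call
$v$ a \emph{hub} if
\begin{equation}\label{eq:hub}
4m/M<g_v\le m/\gamma.
\end{equation}
The ends of this range differ by the factor $R$. For $U\subseteq V$, let
$g(U)$ be the sum of $g_v$ over the hubs in $U$.

Cut each route of positive weight at its hubs. If $\Ti$ leaves a hub $v$ on
link $e$, its \emph{leg} from $v$ runs to the next hub on the route. If there
is no later hub, the leg runs to the destination and is called
\emph{terminal}. Give the leg the weight $p_i\min\{1,\theta_v/\ell_e\}$. The
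legs that start with $e$ then have total weight $\min\{\ell_e,\theta_v\}$.

Let $D_v$ be the sum of $p_i\tau_i$ over the flows with a terminal leg from
$v$, and let $D(U)$ be the sum of $D_v$ over the hubs in $U$. For any node
$u$, let $\ell_u$ be the total load entering $u$, and define
\begin{equation}
a_u\triangleq\min\big\{\sqrt{\ell_u},\ \sqrt m/M\big\},\qquad
a(Z)\triangleq\sum_{u\in Z}a_u.
\end{equation}
A route has at most one terminal leg, and $\sum_u\ell_u=H$. Therefore
\begin{equation}\label{eq:totals}
D(V)\le D,\qquad\sum_{u\in V}a_u^2\le H.
\end{equation}

\subsection{Enclosures}

An \emph{enclosure} is a pair $(U,Z)$ of disjoint node sets such that every
link starting in $U$ ends in $U\cup Z$. We think of $Z$ as the boundary of
$U$. If an enclosure has few hubs, their branching cost must be accounted for
by terminal legs or by the boundary. This is the only step that uses
consistency.

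\begin{lemma}\label{lem:small}
Every enclosure with $g(U)\le m$ satisfies
\begin{equation}
\tfrac34\sqrt{g(U)}\le\sqrt{D(U)}+a(Z).
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:hub}, $U$ contains fewer than $M/4$ hubs. Fix one of them, $v$.
By consistency, all legs from $v$ that reach a given node start with the same
link.

Call a link leaving $v$ \emph{internal} if some leg starting with it ends at
a hub in $U$. Each hub in $U$ accounts for at most one such link.
By~\eqref{eq:grange}, internal links contribute at most
$(M/4)\sqrt{\theta_v}\le\sqrt{g_v}/4$ to the sum in~\eqref{eq:g}.

Let $\zeta_e$ be the weight of the terminal legs starting with $e$. For
$u\in Z$, let $z_{v,u}$ be the weight of the legs from $v$ that enter $u$.
Let $Z_e$ be the set of nodes of $Z$ entered by legs starting with $e$. For
different links leaving $v$, these sets are disjoint. If $e$ is not internal,
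each leg starting with $e$ is terminal or ends outside $U$, and in the latter
case it enters $Z$. Hence
\begin{equation*}
\min\{\ell_e,\theta_v\}\le\zeta_e+\sum_{u\in Z_e}z_{v,u}.
\end{equation*}
Taking square roots and summing over these links gives
\begin{equation}\label{eq:onehub}
\tfrac34\sqrt{g_v}\le\sum_{e\text{ leaving }v}\sqrt{\zeta_e}
+\sum_{u\in Z}\sqrt{z_{v,u}}.
\end{equation}

Every flow on $e$ has $\tau_i\ge d_e$. By Cauchy--Schwarz
and~\eqref{eq:n3}, the first sum on the right is at most
\begin{equation*}
\Big(\sum_e1/d_e\Big)^{1/2}\Big(\sum_ed_e\zeta_e\Big)^{1/2}\le\sqrt{D_v}.
\end{equation*}
Now view~\eqref{eq:onehub} as an inequality between vectors indexed by the
hubs in $U$. The triangle inequality for the Euclidean norm yields
\begin{equation*}
\tfrac34\sqrt{g(U)}\le\sqrt{D(U)}
+\sum_{u\in Z}\Big(\sum_vz_{v,u}\Big)^{1/2}.
\end{equation*}
At most one leg of each route enters $u$, so $\sum_vz_{v,u}\le\ell_u$. Also
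$z_{v,u}\le\theta_v$, because these legs share their first link.
By~\eqref{eq:grange}, this gives $\sum_vz_{v,u}\le g(U)/M^2\le m/M^2$. The
term for $u$ is therefore at most $a_u$.
\end{proof}

We next show that a large total branching cost would produce an enclosure
violating Lemma~\ref{lem:small}. As in the construction of planar
divisions~\cite{fred}, we separate repeatedly and carry the boundary along.

\begin{lemma}\label{lem:scale}
At every scale $m$, we have $g(V)\le8(\gamma H+D)$.
\end{lemma}
\begin{proof}
Define the potential of an enclosure as
\begin{equation}
\Psi(U,Z)\triangleq D(U)+\gamma\sum_{u\in U}a_u^2+\sqrt m\,a(Z).
\end{equation}
When $g(U)>0$, its \emph{ratio} is $\rho=\Psi(U,Z)/g(U)$. If $0<g(U)\le m$,
then $D(U)\le\rho g(U)$ and $a(Z)\le\rho\sqrt{g(U)}$. Lemma~\ref{lem:small}
gives $3/4\le\sqrt\rho+\rho$, so
\begin{equation}\label{eq:floor}
0<g(U)\le m\quad\Longrightarrow\quad\rho\ge1/4.
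\end{equation}

Now take an enclosure with $g\triangleq g(U)>m$ and $\rho<1/4$. Give each
hub $v\in U$ the mass $\omega_v=g_v$, and give all other nodes mass $0$. Give
each $u\in U\cup Z$ the cost $s_u=a_u+\omega_u/\sqrt m$, and give all other
nodes cost $0$. From $\Psi(U,Z)<g/4$ and~\eqref{eq:hub},
\begin{gather*}
\sum_{u\in U}a_u^2\le\frac g{4\gamma},\qquad
\sum_u\frac{\omega_u^2}m\le\frac g\gamma,\\
\sum_{u\in Z}a_u^2\le\frac{\sqrt m}M\,a(Z)\le\frac g{4M}\le\frac g{4\gamma}.
\end{gather*}
The cost vector thus has Euclidean norm at most $2\sqrt{g/\gamma}$. Apply
Definition~\ref{def:sep}, and discard from $A$, $S$ and $B$ the nodes outside
$U\cup Z$. Multiplying the bound on the cost of $S$ by $\sqrt m$, we obtain
\begin{equation}\label{eq:sepcost}
\sqrt m\,a(S)+g(S\cap U)\le\delta g,\qquad
\delta\triangleq2\kappa\sqrt{\frac m{\gamma g}}.
\end{equation}

Both $(U\cap A,\,S\cup(Z\cap A))$ and $(U\cap B,\,S\cup(Z\cap B))$ are
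enclosures, because no link joins $A$ and $B$. Write $g_A,g_B$ for their
branching costs and $\Psi_A,\Psi_B$ for their potentials. Then
$g_A+g_B=g-g(S\cap U)\ge g/2$, since $\delta\le1/2$. Moreover,
\begin{align*}
\Psi_A+\Psi_B&\le\rho g+2\sqrt m\,a(S)\\
&=\rho(g_A+g_B)+\rho\,g(S\cap U)+2\sqrt m\,a(S)\\
&\le\rho(g_A+g_B)+2\delta g\\
&\le(\rho+4\delta)(g_A+g_B).
\end{align*}
So one of the two enclosures has positive branching cost and ratio at most
$\rho+4\delta$. Its branching cost is at most $3g/4$.

Suppose the lemma is false. By~\eqref{eq:totals}, the enclosure
$(V,\varnothing)$ has ratio below $1/8$. Starting there, repeat the step above
while the branching cost exceeds $m$. The values of $g$ at these steps exceed
$m$, and each is at most $3/4$ of the one before. Over any number of steps,
the ratio therefore grows by at most
\begin{equation*}
\frac{8\kappa}{\sqrt\gamma}\sum_{j\ge0}\Big(\frac34\Big)^{j/2}
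<\frac{60\kappa}{\sqrt\gamma}\le\frac18.
\end{equation*}
It stays below $1/4$, so each step is valid. We end at an enclosure with
$0<g(U)\le m$ and $\rho<1/4$, contradicting~\eqref{eq:floor}.
\end{proof}

\subsection{Choosing Base Rates}

\begin{proof}[Proof of Theorem~\ref{th:rates}]
Nodes with $g_v\le1/n$ have total branching cost at most $1\le D$.
By~\eqref{eq:grange}, all other nodes have $g_v\in(1/n,n]$. This interval is
covered by $\lceil2\log n/\log R\rceil=O(L)$ ranges of the
form~\eqref{eq:hub}. Lemma~\ref{lem:scale} gives
\begin{equation}\label{eq:allg}
\sum_{v\in V}g_v=O(L)\,(\kappa^2H+D).
\end{equation}

At each node $v$, set $q_e^+=1/M$ on $M$ outgoing links of largest load, or
on all outgoing links if there are fewer. Every other outgoing link has
$\ell_e\le\theta_v$. Give it $q_e^+=\sqrt{\ell_e/g_v}$ if $\ell_e>0$, and
$q_e^+=0$ otherwise. By~\eqref{eq:g}, the values $q_e^+$ sum to at most $2$
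over the links leaving $v$, and
\begin{equation}
\sum_{e:\ell_e>0}\frac{\ell_e}{q_e^+}\le MH+\sum_vg_v=O(L)\,(\kappa^2H+D).
\end{equation}
Here we used $M=O(\kappa^2\sqrt{\log n})=O(\kappa^2L)$.

Reversing all links and routes preserves the hypotheses. We therefore also
obtain values $q_e^-$ that obey the same bound and sum to at most $2$ over
the links entering each node. Set
\begin{equation*}
q_e=\tfrac18\min\{q_e^+,q_e^-\}+\tfrac1{4n}.
\end{equation*}
Then $q\in\cQ$, and $1/q_e\le8/q_e^++8/q_e^-$ whenever $\ell_e>0$. For an
absolute constant $C$, it follows that
\begin{equation}\label{eq:game}
\sum_ip_i\Big(\sum_{e\in\Ti}\frac1{q_e}
-CL\big(\kappa^2|\Ti|+\tau_i\big)\Big)\le0.
\end{equation}

We have found such a $q\in\cQ$ for each probability vector $p$. The left
side of~\eqref{eq:game} is continuous, convex in $q$ and linear in $p$, and
both range over compact convex sets. By the minimax theorem~\cite{sion}, a
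single $q\in\cQ$ satisfies~\eqref{eq:game} for all $p$. Putting all the weight
on $f_i$ gives~\eqref{eq:rates}.
\end{proof}

\section{Algorithm Development}\label{sec:alg}

We now turn base rates into schedules and complete the proof of
Theorem~\ref{th:main}. The scheduling tools in this section are adaptations
of known ones.

\subsection{Initialization}

The algorithm first tests~\eqref{eq:n1}--\eqref{eq:n3}. If one fails, it
reports that $\cF$ is infeasible. Otherwise it considers the convex program
\begin{equation}\label{eq:prog}
\min_{q\in\cQ}\ \max_{f_i\in\cF}\ \frac1{\tau_i}\sum_{e\in\Ti}\frac1{q_e},
\end{equation}
a variant of the initial program in~\cite{jm}. By Theorem~\ref{th:rates}
and~\eqref{eq:n2}, its value is $O(\kappa^2L)$.

A solution within a factor of $2$ is enough. Replace $1/q_e$ by the maximum
of its tangents $2^{j+1}-4^jq_e$, for $0\le j\le\lceil\log4n\rceil$. This
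maximum lies between $1/(2q_e)$ and $1/q_e$, and the program becomes linear.
In polynomial time we thus obtain $q\in\cQ$ with
\begin{equation}\label{eq:alpha}
\sum_{e\in\Ti}1/q_e\le\alpha\tau_i\quad\forall\,f_i,\qquad
\alpha=O(\kappa^2L).
\end{equation}

\subsection{Regular Schedules}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
We round to powers of two, as is usual in pinwheel scheduling. Let $k_e$ be
the power of two with
\begin{equation*}
4/(x_e+q_e)<k_e\le8/(x_e+q_e).
\end{equation*}
Then $\sum_{e\in E(v)}1/k_e<1/2$ at every node. In order of increasing $k_e$,
assign each link $e$ one residue class of slots modulo $k_e$. An earlier link
$e'$ that shares a node with $e$ rules out $k_e/k_{e'}$ classes. Summing over
both endpoints, fewer than $k_e$ classes are ruled out, so one is free.

Set $w_{i,e}=\lambda_ik_e/8$. These slices are resource-minimizing, and their
sum is $c_ex_ek_e/8\le c_e$. Lemma~\ref{lem:service}, with $r=\lambda_i/8$,
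$\sigma=0$ and $b_e=k_e-1$, bounds the delay by
$\sum_{e\in\Ti}k_e\le8\alpha\tau_i$.
\end{proof}

\subsection{Schedules Near Capacity}

To approach full throughput we give up exact regularity. The next lemma
combines recursive Euler splitting~\cite{gabow,szym} with multigraph edge
coloring~\cite{ss}.

\begin{lemma}\label{lem:smooth}
Let $\eta\in(0,1)$, and let $y\in(1-\eta)\cC$ be positive. There are integers
$b_e=O(1/(\eta y_e)+1/\eta^2)$ and a cyclic schedule of period at most
$\max_eb_e$ such that $N_e(I)\ge y_e(|I|-b_e)$ for all $e$ and $I$. It can be
computed in time polynomial in the input size and $\max_eb_e$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Set $y=(1-\eps)x+\eps q/4$. Both $x$ and $q/2$ lie in $\cC$, so
$y\in(1-\eps/2)\cC$. Apply Lemma~\ref{lem:smooth} with $\eta=\eps/2$. Since
$y_e\ge\eps q_e/4$ and $1/(4n)\le q_e\le1$, we get $b_e=O(1/(\eps^2q_e))$ and
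a period of $O(n/\eps^2)$.

Set $w_{i,e}=(1-\eps)\lambda_i/y_e$. The slices on $e$ sum to
$(1-\eps)c_ex_e/y_e\le c_e$. By Lemma~\ref{lem:service} with
$r=(1-\eps)\lambda_i$ and $\sigma=0$, and by~\eqref{eq:alpha}, the delay is at
most $\sum_{e\in\Ti}(b_e+1)=O(\alpha\tau_i/\eps^2)$.
\end{proof}

\subsection{Extensions}

With bursty traffic, a policy could benefit from watching the queues. A fixed
schedule with static slices remains competitive.

\begin{corollary}
Let $G$ be $\kappa$-separable and the routes consistent, and let the
deadlines fall in $J$ ranges of the form $[2^j,2^{j+1})$. Suppose some policy
meets all deadlines whenever each $f_i$ brings at most $\sigma_i+\lambda_it$
packets in any $t$ consecutive slots. Then static slices and a cyclic
schedule serve all arrivals bounded by $\sigma_i+(1-\eps)\lambda_it$ with
delays $O(\kappa^2L/\eps^2+J/\eps)\,\tau_i$.
\end{corollary}
\begin{proof}
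Constant arrivals are allowed, so~\eqref{eq:n1}--\eqref{eq:n3} hold. All
bursts may also arrive in slot $1$. The bursts with deadlines in
$[2^j,2^{j+1})$ must then occupy each node for at most $2^{j+1}$ slots. The
rates $\sigma_i/\tau_i$ therefore have total utilization at most $2J$ at each
node, and so the rates $r_i=\sigma_i/(4J\tau_i)$ satisfy~\eqref{eq:n1}.

By convexity, so do the rates $(1-\eps/2)\lambda_i+\eps r_i/2$. Apply the
construction of Theorem~\ref{th:main}(a) to them, with $\eps/2$ in place of
$\eps$. It serves $f_i$ at a rate $r\ge(1-\eps)\lambda_i+\eps r_i/4$. The
burst term in Lemma~\ref{lem:service} is at most
$\lceil16J\tau_i/\eps\rceil$.
\end{proof}

Under two-hop interference, two links also conflict when a link of $G$, used
or not, joins their endpoints.

\begin{corollary}
Let $G$, including its unused links, be planar, and let the routes be
consistent. If $\cF$ is feasible under two-hop interference, then in that
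model static slices and a cyclic schedule carry the rates
$(1-\eps)\lambda_i/4$ with delays $O(L/\eps^2)\,\tau_i$.
\end{corollary}
\begin{proof}
The flows are feasible under primary interference, so
Theorem~\ref{th:main}(a) applies. The two-hop conflicts within a matching form
a minor of $G$, which is four-colorable. Replace each slot by four slots, one
for each color. Lemma~\ref{lem:service} now applies with
$r=(1-\eps)\lambda_i/4$ and with $4b_e+8$ in place of $b_e$.
\end{proof}

\subsection{Discussion}

The constants in Section~\ref{sec:rates} are large, and we have not tried to
reduce them. They enter only the analysis. The algorithm computes no
separators and runs on any network with any routes, with a delay guarantee
given by the value $\alpha$ that it finds. Uniform base rates show that
$\alpha$ is always at most twice the maximum degree. The point of
Theorem~\ref{th:rates} is that, for consistent routes in separable networks,
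it stays sublogarithmic even when degrees and route lengths are polynomial in
$n$.

Theorem~\ref{th:lower} measures the gap between the three conditions and true
feasibility. It is not a hardness result. An algorithm that uses stronger
necessary conditions might come closer to the best policy.

\section{Conclusion}

We showed that for consistent routes in planar and other networks of bounded
separability, three elementary conditions determine the throughput/deadline
region under primary interference. For any fixed fractional loss in rates,
the worst-case gap in deadlines is $\Theta(\log n/\log\log n)$. Static slices
and a short cyclic schedule achieve this on the given routes, and regular
schedules achieve it at a constant fraction of the rates. Open questions
include the best dependence on $\kappa$ and $\eps$, interference over three or
more hops, and unreliable links.

\appendix

\subsection{Proof of Lemma~\ref{lem:service}}\label{app:service}

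Number the links of the route $e_1,e_2,\dots$. Let $X(t)$ count the arrivals
through slot $t$. Let $X_h(t)$ count the packets available to $e_h$ by slot
$t$, and let $Y_h(t)$ count those sent over it. All three are $0$ at $t=0$.
For $t\ge1$, we have $X_1(t)=X(t)$ and $X_{h+1}(t)=Y_h(t-1)$. Unrolling the
queue recursion gives
\begin{equation*}
Y_h(t)=\min_{0\le u\le t}\big\{X_h(u)+w_{i,e_h}N_{e_h}((u,t])\big\}.
\end{equation*}
The last term is at least $r(t-u-b_{e_h})^+$. Put
$\beta_h=h-1+\sum_{j\le h}b_{e_j}$. Induction on $h$, using
$a^++b^+\ge(a+b)^+$, gives
\begin{equation*}
Y_h(t)\ge\min_{0\le u\le t}\big\{X(u)+r(t-u-\beta_h)^+\big\}.
\end{equation*}
Take $h=|\Ti|$ and $t=t_0+\beta_h+\lceil\sigma/r\rceil$. Terms with $u\ge t_0$
are at least $X(t_0)$. So are terms with $u<t_0$, because
$X(t_0)-X(u)\le\sigma+r(t_0-u)$. Every packet arriving in slot $t_0$ is
therefore delivered by slot $t$, and $t-t_0+1$ is the claimed bound.

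\subsection{Proof of Lemma~\ref{lem:sep}}\label{app:sep}

We may assume that the total mass is positive. For disk networks we follow
Miller et al.~\cite{mttv}. Project the disks stereographically to caps on the
unit sphere, and place each node's mass at a point of its cap. By the
centerpoint theorem, the unit ball contains a point $o$ such that every closed
half-space containing $o$ has at least $1/4$ of the mass.

If $o$ is on the sphere, then at least $1/4$ of the mass is at $o$. Let $S$
consist of the at most $\nu$ nodes whose caps contain $o$, and let
$A=V\setminus S$. The cost of $S$ is at most $\sqrt\nu\,\|s\|_2$.

Otherwise, apply a projective map of the ball onto itself that sends $o$ to
the center. It takes caps to caps, and afterward each open hemisphere has at
most $3/4$ of the mass. Choose a uniformly random great circle. Let $S$ be the
nodes whose caps meet it, and let $A$ and $B$ be the nodes on its two sides.
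A cap of angular radius $\varphi$ is met with probability
$\xi=\sin\min\{\varphi,\pi/2\}$, and its area is
$2\pi(1-\cos\varphi)\ge\pi\xi^2$. The areas sum to at most $4\pi\nu$, so
$\sum_u\xi_u^2\le4\nu$. By Cauchy--Schwarz, the expected cost of $S$ is at
most $2\sqrt\nu\,\|s\|_2$.

By Koebe's circle packing theorem, a planar network is a disk network of
ply $2$.

For treewidth $k$, some bag of a tree decomposition has at most $k+1$ nodes
and leaves components with at most half the mass each. These can be grouped
into two sides with at most $2/3$ of the mass each. The bag costs at most
$\sqrt{k+1}\,\|s\|_2$.

Finally, suppose each link has at most $k$ crossings. Every subgraph then has
average degree $O(\sqrt k)$~\cite{pt}. We can therefore assign each link to
one endpoint, its owner, so that each node owns $O(\sqrt k)$ links. Replace
each crossing by a node of mass $0$, whose cost is the sum of the costs of the
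two owners. This multiplies $\|s\|_2^2$ by $O(k^{3/2})$. Separate the
resulting planar graph, and replace each crossing in $S$ by the two owners.
This separates $G$ at no greater cost.

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

In all cases take unit capacities, and rates small enough
for~\eqref{eq:n1}. Fix the sequence of matchings used by a policy, and
consider packets that arrive in slot $1$. The arguments do not use the values
of the rates.

(a) We use the standard tree from telephone broadcast~\cite{ravi,plane}. Take
a complete $d$-ary tree of depth $d$, with a flow from the root to each leaf
and $\tau=d+1$. Conditions~\eqref{eq:n2} and~\eqref{eq:n3} hold. For any slot
$t$ and internal node, one of the $d$ outgoing links is inactive throughout
$t,\dots,t+d-2$. A packet that becomes available to this link in slot $t$ or
later is not available to its next link before slot $t+d$. Starting with
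$t=1$ and choosing such a link at each level, we find a flow with delay at
least $d^2$. Since $d^d\le n\le2d^d$, this is $\Omega(L)\,\tau$.

(b) Join $v_{j-1}$ to $v_j$ by $d$ internally disjoint two-link paths, for
$j=1,\dots,d$. The network is planar and $n=d^2+d+1$. Put a flow on each of the
$d^d$ paths from $v_0$ to $v_d$, with $\tau=2d$. All are minimum-hop paths,
and~\eqref{eq:n2} and~\eqref{eq:n3} hold. The argument in (a), applied at
$v_0,\dots,v_{d-1}$, gives a delay of at least $d^2=\Omega(\sqrt n)\,\tau$.

(c) We use an alternating product in the manner of Hesse~\cite{hesse}. Let $d$
be an odd prime. The nodes form layers $0,\dots,d+1$, each a copy of
$\mathbb Z_d^2$, so $n=(d+2)d^2$. A link from layer $j$ to layer $j+1$ adds
any element of $\mathbb Z_d$ to coordinate $j\bmod2$. There is one route for
each node of layer $0$ and each pair $(u_0,u_1)\in\mathbb Z_d^2$. It adds
$u_{j\bmod2}$ at step $j$.

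Two nodes of a route that are at least two layers apart determine both
increments, because each is added between $1$ and $d-1$ times. The routes are
therefore consistent. With $\tau=2d$, conditions~\eqref{eq:n2}
and~\eqref{eq:n3} hold.

Follow one packet on each route, and suppose all are delivered by slot $X$.
Each node in layers $1,\dots,d$ lies on $d^2$ routes, one for each pair of an
incoming and an outgoing link. The node uses one link per slot, so these
routes have distinct pairs of incoming and outgoing slots. At most $Xh$ such
pairs differ by at most $h$. With $h=d^2/(2X)$, at least half the routes
through the node have a difference greater than $h$. Averaging over routes
and summing over the $d$ layers, we get $X\ge dh/2=d^3/(4X)$. Hence
$X\ge d^{3/2}/2=\Omega(n^{1/6})\,\tau$.

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

For a multigraph, let $\chi^*$ be the larger of its maximum degree and the
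maximum of $2e(S)/(|S|-1)$ over odd node sets $S$ with $|S|\ge3$, where $e(S)$
counts the edges inside $S$. We use the theorem that its edges can be
partitioned into $\chi^*+O(\sqrt{\chi^*})$ matchings in polynomial
time~\cite{ss,scheide}. Choose a power of two $K_0=O(1/\eta^2)$, with
$K_0\ge20/\eta^2$, so large that $K_0$ matchings suffice whenever
$\chi^*\le(1-\eta/4)K_0$.

Let $K_e$ be the least power of two that is at least
$\max\{K_0,4/(\eta y_e)\}$, and let $K=\max_eK_e$. Put
$\bar\mu_e=\lceil K_ey_e\rceil/K_e$. Then
$y_e\le\bar\mu_e\le(1+\eta/4)y_e$, so $\bar\mu\in(1-3\eta/4)\cC$. Assign
$K\bar\mu_e$ copies of each link $e$ to a period of $K$ slots.

Halve the period recursively, down to blocks of $K_0$ slots. At each split,
divide the copies of each link equally, setting one aside if their number is
odd. Among the copies set aside, join the nodes of odd degree to a dummy node.
Assign these copies alternately to the two halves along an Euler circuit of
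each component, starting at the dummy node where it is present. Each half
receives at most half the degree of each node, plus $1$.

Each block thus has at most $\lceil K_0\bar\mu_e\rceil$ copies of $e$, and its
maximum degree is at most
\begin{equation*}
(1-3\eta/4)K_0+2\le(1-\eta/2)K_0.
\end{equation*}
An odd set $S$ contains at most $|S|(|S|-1)$ directed links. If
$|S|\le5/\eta$, then within a block
\begin{equation*}
\frac{2e(S)}{|S|-1}\le(1-3\eta/4)K_0+2|S|\le(1-\eta/4)K_0.
\end{equation*}
If $|S|>5/\eta$, then $|S|/(|S|-1)\le1+\eta/4$, and the degree bound gives the
same conclusion. So each block can be scheduled within its $K_0$ slots.

Because $K_e\bar\mu_e$ is an integer, the copies of $e$ divide exactly down to
intervals of length $K_e$. Each such interval receives $K_e\bar\mu_e\ge K_ey_e$
activations. When the period is repeated, any interval $I$ contains at least
$|I|/K_e-2$ of them. The lemma follows with $b_e=2K_e$.

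\end{document}
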